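# Finding Mobile Data in Two Rounds: A Short Proof of the 8/7 Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One of $N$ locked boxes holds a token. Each box has a known probability of holding it and a known unlocking cost. The token must be found within $D$ rounds at the least expected cost. Algorithm FRO sorts the boxes by probability over cost and cuts the sorted list into rounds in the best way. Bar-Noy, Cheilaris, Feng, and Levin showed that for two rounds its approximation ratio is exactly $8/7$. Their proof reduces the problem to three or four boxes and then relies on case analyses omitted from their paper.

We give a short direct proof, which compares the optimum with two adjacent cuts and completes a square. A second square gives their tight two-round ratio $(4+\sqrt7)/6\approx1.108$ for costs proportional to probabilities and the worst ordering of the boxes. Adjacent cuts also yield a PTAS for any constant number of rounds, without linear programming.

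**Keywords:** search under delay constraints, partitioning, approximation algorithms

## 1. INTRODUCTION

A searcher faces $N$ locked boxes, exactly one of which contains a token. Box $i$ contains it with probability $p_i$ and costs $w_i$ to unlock. The searcher splits the boxes into $D$ groups and unlocks one group per round until the token appears. The aim is to minimize the expected total cost.

Boxes with a large ratio $p_i/w_i$ are natural ones to try first. Algorithm FRO (Follow Ratio Order) lists the boxes by non-increasing ratio and returns the best strategy whose rounds are consecutive blocks of the list. This paper concerns the price of that restriction.

**Example:** Take probabilities $1/4,3/4,0$ and costs $1,3,1$, which are in ratio order, and let $D=2$. Cutting after the first box costs $1+\frac34\cdot4=4$, and cutting after the second also costs $4$. Starting with the middle box alone costs only $3+\frac14\cdot2=7/2$. FRO thus loses a factor of $8/7$.

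**Motivation:** The model describes paging a mobile user when cells differ in congestion, and querying sensors that differ in energy consumption [1].

**Prior art and related work:** With equal costs, dynamic programming finds an optimal strategy [2, 5, 6]. Bar-Noy, Cheilaris, Feng, and Levin [1] introduced general costs and Algorithm FRO. The three theorems below and both tight instances are theirs.

Their proof of the $8/7$ bound merges boxes until three or four remain. The two resulting bounds (Lemmas 5 and 6 of [1]) rest on case analyses that the paper describes as tedious and does not print. Their bound for proportional costs is outlined along the same lines. We know of no other proof of either bound. Their PTAS guesses parameters of the optimum and rounds a basic solution of a linear program. It is given in detail for $D=2$ and sketched for constant $D$.

We borrow three standard ideas. The optimality of ratio-order prefixes for a linear objective is Dantzig's fractional knapsack argument [4]. In the PTAS only, we enumerate a few large items before following the ratio order, in the manner of Sahni [7], and we round with a common random threshold (see, e.g., [3]).

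**Contributions:** The main contribution is a short proof of the $8/7$ bound for two rounds (Lemma 1). It covers all $N$ at once and any way of breaking ties. It needs no reduction to small instances and no calculus, and its two cases are mirror images. The same inequalities give the two-round bound for proportional costs. We also give an elementary PTAS for constant $D$. No result of [1] is used.

**Paper organization:** Section 2 sets up notation. Section 3.1 proves the main theorem. Sections 3.2 and 3.3 prove the two companion results. Section 4 recalls open problems.

## 2. PRELIMINARIES

The boxes are $1,\dots,N$, and $2\le D\le N$. The numbers $p_i,w_i$ are non-negative, with positive totals $P$ and $W$. For a set $S$ of boxes, $p(S)$ and $w(S)$ denote the sums over $S$, and $\bar S$ denotes the complement.

A strategy is a chain $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_D=\{1,\dots,N\}$, where $S_d$ consists of the boxes assigned to the first $d$ rounds. Its cost is

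$$\sum_{d=1}^D\bigl(p(S_d)-p(S_{d-1})\bigr)\,w(S_d).\tag{1}$$

Splitting a round in two never raises the cost, so allowing empty rounds changes neither the optimum nor the cost of FRO.

**Scaling:** Multiplying all $p_i$, or all $w_i$, by a positive constant multiplies the cost of every strategy by that constant. We may therefore rescale either vector, and we do not require $P=1$.

**Types of tokens:** Following [1], a token is *typical* if the two vectors are proportional, and *arbitrary* if nothing is assumed.

**Algorithm FRO:** Number the boxes in ratio order, with ties broken in any way. To allow zero entries, we write this condition as

$$p_iw_j\ge p_jw_i\qquad\text{for all } i<j.$$

The *prefixes* are the sets $L_j=\{1,\dots,j\}$ for $0\le j\le N$. The algorithm returns a cheapest chain of prefixes. We write $\mathrm{FRO}$ for its cost and $\mathrm{OPT}$ for the optimal cost.

**Two rounds:** For $D=2$, the strategy with first round $S$ costs

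$$p(S)w(S)+\bigl(P-p(S)\bigr)W=PW-p(S)\,w(\bar S).$$

We say that $S$ *saves* $p(S)w(\bar S)$. The optimum maximizes the saving over all sets, and FRO maximizes it over prefixes.

## 3. ALGORITHM FRO AND A PTAS

### 3.1 FRO for arbitrary tokens

**Theorem 1** ([1, Theorem 4]). *For $D=2$, every instance and every ratio order satisfy $\mathrm{FRO}\le\frac87\,\mathrm{OPT}$. For each $N>2$, some instance and ratio order attain equality.*

Lemma 1 gives the bound, and Lemma 2 gives the instance.

**Lemma 1.** *For $D=2$, the gap $g=\mathrm{FRO}-\mathrm{OPT}$ satisfies $\mathrm{OPT}\ge7g$.*

*Proof.* Assume $g>0$. Let $A$ be an optimal first round, and put $x=p(A)$ and $y=w(\bar A)$. Then $\mathrm{OPT}=PW-xy$, and every prefix saves at most $xy-g$. In particular, $x>0$.

*Two adjacent cuts.* Let $k$ be the first index with $p(L_k)\ge x$, so that $p_k>0$. Also $w_k>0$, since otherwise the ratio order would give $w(L_k)=0$, and $L_k$ would save at least $xy$. By rescaling the costs, we may assume $w_k=p_k=:c$. Write

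$$p(L_{k-1})=x-u,\qquad p(L_k)=x+v,\qquad\text{where } u,v\ge0,\quad u+v=c.$$

Now $p_i\ge w_i$ for $i\le k$, and $p_i\le w_i$ for $i\ge k$. Hence both $L_{k-1}$ and $L_k$ maximize $p(S)+w(\bar S)$ over all sets $S$. This sum is $x+y$ for $S=A$, so

$$w(\bar L_{k-1})\ge y+u,\qquad w(\bar L_k)\ge y-v.$$

The two prefixes therefore save at least $(x-u)(y+u)$ and $(x+v)(y-v)$. Subtracting from $xy$ gives

$$g\le u(u+y-x),\qquad g\le v(v+x-y).\tag{2}$$

Thus $u,v>0$ and $g/u+g/v\le u+v$, which means $g\le uv$.

*The position of box $k$.* The two prefixes also show that $P\ge x+v$ and $W\ge y+u$. Box $k$ lies wholly in $A$ or wholly in $\bar A$, so

$$\begin{aligned}
x&\ge c, & PW&\ge(x+v)(y+c) &&\text{if } k\in A,\\
y&\ge c, & PW&\ge(x+c)(y+u) &&\text{if } k\notin A.
\end{aligned}\tag{3}$$

Exchanging the names $(x,u)$ and $(y,v)$ swaps the two lines of (3). It preserves (2), the bound $g\le uv$, and the identities $c=u+v$ and $\mathrm{OPT}=PW-xy$. Nothing else is used below, so we may assume the first line of (3).

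*Completing the square.* Put $m=g/u$. From $g\le uv$, then (3), then the first inequality of (2), we get

$$v\ge m,\qquad x\ge c\ge u+m,\qquad y\ge x-u+m\ge2m.\tag{4}$$

Therefore

$$\begin{aligned}
\mathrm{OPT}&\ge(x+v)(y+c)-xy=xc+v(y+c)\\
&\ge(u+m)^2+m(u+3m)\\
&=7um+(u-2m)^2\ \ge\ 7g.\qquad\square
\end{aligned}$$

**Lemma 2.** *For $D=2$ and each $N>2$, some instance and ratio order satisfy $\mathrm{FRO}\ge\frac87\,\mathrm{OPT}$.*

*Proof.* Take $\mathbf p=(1,3,0,\dots,0)$ and $\mathbf w=(1,3,\frac1{N-2},\dots,\frac1{N-2})$, so that $PW=20$. The best prefix saves $4$, whereas $\{2\}$ saves $6$. Hence $\mathrm{FRO}=16$ and $\mathrm{OPT}\le14$. $\square$

### 3.2 FRO for typical tokens

For a typical token, every order of the boxes is a ratio order.

**Theorem 2** ([1, Theorem 5]). *For $D=2$ and a typical token, every order satisfies $\mathrm{FRO}\le\rho\,\mathrm{OPT}$, where*

$$\rho=1+\frac1{4+2\sqrt7}=\frac{4+\sqrt7}{6}=\frac{7-2\sqrt7}{28-10\sqrt7}.$$

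*For each $N>2$, some typical instance and order attain equality.*

*Proof.* Assume $g>0$ and keep the notation of Lemma 1. After the rescaling, $p_i=w_i$ for all $i$, so $P=W=x+y$. This identity is unaffected by exchanging $x$ and $y$. By (4),

$$\mathrm{OPT}=x^2+xy+y^2\ge u^2+4um+7m^2=(4+2\sqrt7)\,um+(u-\sqrt7\,m)^2.$$

Since $um=g$, the bound follows.

For equality, take $\mathbf p=\mathbf w=(1,1+\sqrt7,1,0,\dots,0)$, so that $PW=16+6\sqrt7$. The best prefix saves $2+\sqrt7$, whereas $\{2\}$ saves $2+2\sqrt7$. The ratio is therefore at least $(14+5\sqrt7)/(14+4\sqrt7)=\rho$. $\square$

### 3.3 A general PTAS for constant D

The proof of Lemma 1 shows that $g\le uv\le p_kw_k/4$. This suggests treating the boxes with large products $p_iw_i$ separately.

Given $\varepsilon>0$, let $h=\lceil(D-1)/(4\varepsilon)\rceil$. Call the $\min(h,N)$ boxes with the largest products *heavy*, and the others *light*. Try every assignment of the heavy boxes to rounds. Combine each with every way of cutting the light boxes, in ratio order, into $D$ consecutive and possibly empty blocks. Return the cheapest strategy found.

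**Theorem 3** (cf. [1, Section 5.3]). *For every fixed $D\ge2$, this algorithm is a $(1+\varepsilon)$-approximation and uses $O(D^hN^D)$ arithmetic operations.*

*Proof.* There are at most $D^h(N+1)^{D-1}$ candidates, each evaluated in $O(N)$ operations. If $N\le h$, the search is exhaustive, so assume $N>h$. Every strategy unlocks the box holding the token, so $\mathrm{OPT}\ge\sum_ip_iw_i$. Hence each light box has $p_iw_i\le\mathrm{OPT}/h$. We construct a random candidate of small expected cost.

Renumber the light boxes $1,\dots,n$ in ratio order. Draw $\theta$ uniformly from $[0,1)$, and for real $t\in[0,n]$ let $R(t)$ be the set of the first $\lfloor t+\theta\rfloor$ light boxes. The function $\mathbb E\,p(R(t))$ is continuous, starts at $0$, and has slope $p_k$ on $[k-1,k]$.

Let $(S_d)$ be an optimal chain, and let $B_d$ be the light part of $S_d$. For $d<D$, let $t_d$ be the least $t$ with $\mathbb E\,p(R(t))=p(B_d)$, and let $t_D=n$. Then $0=t_0\le\dots\le t_D$. Moreover,

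$$\mathbb E\,w(R(t_d))\le w(B_d).\tag{5}$$

This is immediate if $t_d=0$ or $d=D$. Otherwise let $k=\lceil t_d\rceil$, and note that $p_k>0$ by the minimality of $t_d$. The set $R(t_d)$ is $\{1,\dots,k-1\}$ or $\{1,\dots,k\}$. Both maximize $w_kp(S)-p_kw(S)$ over sets $S$ of light boxes. Comparing with $S=B_d$ and taking expectations gives (5).

The chain $T_d=(S_d\setminus B_d)\cup R(t_d)$ is always one of the candidates. Put $X_d=p(T_d)$ and $Y_d=w(T_d)$, so that $\mathbb EX_d=p(S_d)$ and $\mathbb EY_d\le w(S_d)$. By (1), its expected cost is

$$\sum_{d=1}^D(\mathbb EX_d-\mathbb EX_{d-1})\,\mathbb EY_d+\sum_{d=1}^{D}\operatorname{Cov}(X_d,Y_d)-\sum_{d=1}^D\operatorname{Cov}(X_{d-1},Y_d).$$

The first sum is at most $\mathrm{OPT}$. The last sum is non-negative, because $X_{d-1}$ and $Y_d$ are non-decreasing functions of the same variable $\theta$.

In the middle sum, a term vanishes when $T_d$ is deterministic, as it is for $d=D$. Otherwise exactly one light box $k$ has random membership in $T_d$, say with probability $q$. The term then equals $q(1-q)p_kw_k\le\mathrm{OPT}/(4h)$. Some candidate therefore costs at most $\bigl(1+\frac{D-1}{4h}\bigr)\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}$. $\square$

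## 4. OPEN PROBLEMS

The authors of [1] conjecture that FRO has ratio $8/7$ for every number of rounds. Lemma 1 charges the loss at a single cut to the whole optimal cost, so it does not settle the case of several cuts. They also ask for a PTAS when $D$ is part of the input. The scheme of Section 3.3 runs in polynomial time only for constant $D$.
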